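\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}

\title{Online Principal Component Estimation under Arbitrary Drift:\\ Exact Accuracy and a Sharp Speed Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurately the current principal component of a data stream can be estimated when that component drifts. We work in the high-dimensional Gaussian spiked model with eigengap $\theta$, and let the component follow an arbitrary deterministic continuous trajectory. The best possible squared cosine is the solution of an explicit fixed-point equation that involves only $\theta$ and the geometry of the trajectory. One polynomial-time spectral algorithm attains this value on every trajectory, with no initialization and no knowledge of the drift. As a consequence we obtain a sharp speed limit. A component in $\RR^d$ that moves by at most $v/d$ per sample can always be tracked with nonvanishing correlation if $v<6\pi\theta^2/(5\sqrt5)$. Above this speed no algorithm can guarantee it, however many samples it has seen. Oja's iteration with a constant stepsize already fails above half of this speed.
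\end{abstract}

\section{Introduction}

Principal Component Analysis (PCA) looks for the direction along which a centered random vector $x\in\RR^d$ varies most:
\begin{equation}\label{opt}
\text{maximize }\ w^\top\EE[xx^\top]w\qquad\text{subject to }\ \|w\|=1 .
\end{equation}
When $n$ samples share one distribution, the limits of this task are well understood. The minimax rate is known \cite{vulei}, and for Gaussian samples with covariance $I+\theta uu^\top$ so is the exact constant. If $n/d\to T$, the squared cosine between $u$ and the top eigenvector of the sample covariance tends to
\begin{equation}\label{static}
\frac{(\theta^2T-1)_+}{\theta^2T+\theta}
\end{equation}
\cite{bbp,paul}, and no estimator does better for a uniformly random $u$ \cite{miolane}.

For data streams the standard method is Oja's iteration \cite{oja},
\begin{equation}\label{oja}
w_i=\frac{w_{i-1}+\beta x_ix_i^\top w_{i-1}}{\|w_{i-1}+\beta x_ix_i^\top w_{i-1}\|}.
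\end{equation}
Li, Wang, Liu and Zhang \cite{lwlz} studied it with a constant stepsize $\beta$. Using diffusion approximations, they argued that it needs no special initialization, settles into a stationary fluctuation, and nearly matches the minimax bound.

A constant stepsize makes the iteration forget old samples, and the usual reason to want this is that the principal component moves. For a general moving component, however, we know of no counterpart of \eqref{static} against which \eqref{oja} or any other method could be measured. In this paper we find that counterpart and attain it without any initialization.

\paragraph{Our Contributions}
Call the squared cosine between an estimate and the current principal component its \emph{overlap}.
\begin{enumerate}[label=(\roman*)]
\item For every continuous trajectory we compute the largest asymptotic overlap. The bound applies even to an estimator that is told the whole trajectory up to a rotation of $\RR^d$ (Theorem~\ref{thm:converse}).
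\item The top eigenvector of one reweighted Gram matrix attains this overlap exactly (Theorem~\ref{thm:oracle}). The weights can be selected from the data, so a single algorithm is optimal on all trajectories at once (Theorem~\ref{thm:adaptive}).
\item Among trajectories that move by at most $v/d$ per sample, the minimax overlap has a phase transition at
\begin{equation}\label{vstar}
v_*=\frac{6\pi}{5\sqrt5}\,\theta^2\approx1.686\,\theta^2
\end{equation}
(Theorem~\ref{thm:speed}). Oja's iteration can lose the component as soon as $v>v_*/2$ (Proposition~\ref{prop:oja}).
\item For stationary drift, Markovian or not, the optimal steady-state overlap is given by a scalar formula in the spectral density (Theorem~\ref{thm:stationary}).
\end{enumerate}

\paragraph{Related Literatures}
Subspace tracking is a classical subject in signal processing; see \cite{past} and the survey \cite{bcl}. The closest earlier work on worst-case drift is that of Bienstock, Jeong, Shukla and Yun \cite{bienstock}. They prove a minimax lower bound for covariances that change by a bounded amount per step, and analyze streaming algorithms in that model. Their bounds hold up to constant and logarithmic factors, so they do not locate a threshold. Dynamic regret bounds for Oja's iteration appear in \cite{ori}. Exact high-dimensional limits of Oja's iteration for a fixed component were found in \cite{wel} from a warm start and in \cite{dey} from a random start.

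\paragraph{More Literatures}
Exact Bayes errors are known for many finite-rank matrix models with a known prior \cite{lm,miolane,reeves}. These include models with finitely many correlated views \cite{yls}, and thresholds for dynamic networks were predicted in \cite{ghasemian}. Our fixed-point equation is a continuous-time version of the replica-symmetric equations of that literature, and we derive it for Gaussian trajectories by its cavity method. Spectral methods that reach the recovery threshold in block-structured spiked Wigner models were proposed in \cite{pkk} and analyzed in \cite{mkk,bcsv}.

To our knowledge, the new points here are the treatment of arbitrary unknown trajectories, the attainment of the exact optimal overlap by an eigenvector in this setting, and the speed limit. The passage from Gaussian priors to deterministic signals is in the spirit of Pinsker's theorem \cite{pinsker}. The constant in \eqref{vstar} comes from the extremal property of the parabolic density \cite{hl,epan}.

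\paragraph{Organization}
\S\ref{sec:settings} describes the model. \S\ref{sec:theory} states the information bound and the algorithm that attains it. \S\ref{sec:worst} applies them to worst-case and stationary drift, and \S\ref{sec:remarks} concludes. Proofs not given in the text are in Appendix~\ref{app:proofs}.

\section{Settings}\label{sec:settings}

Fix $\theta>0$. A \emph{trajectory} is a deterministic sequence of unit vectors $u_1,\dots,u_n\in\RR^d$. We observe
\begin{equation}\label{model}
x_i=\sqrt\theta\,z_iu_i+g_i,\qquad i=1,\dots,n,
\end{equation}
where $z_i\sim N(0,1)$ and $g_i\sim N(0,I_d)$ are all independent. Thus $x_i$ has covariance $\Sigma_i=I+\theta u_iu_i^\top$. An estimator is a possibly randomized function $w$ of the samples with $\|w\|\le1$. Its overlap is $\ip{w}{u_n}^2$. All limits are taken as $d\to\infty$, and one unit of time corresponds to $d$ samples.

\begin{assumption}\label{assu}
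The sample size and the trajectory depend on $d$ as follows:
\begin{enumerate}[label=(\roman*)]
\item $n/d\to T\in(0,\infty)$;
\item there is a continuous curve $\psi$ from $[0,T]$ to the unit sphere of a real Hilbert space such that, with $t_i=iT/n$ and $c(s,t)=\ip{\psi(s)}{\psi(t)}$,
\[
\max_{i,j}\,\bigl|\ip{u_i}{u_j}-c(t_i,t_j)\bigr|\to0 .
\]
\end{enumerate}
\end{assumption}

We call $\psi$ the \emph{shape} of the trajectory. Part (ii) asks for little more than continuity. By the Arzel\`a--Ascoli theorem, trajectories with a common modulus of continuity have a shape along a subsequence. No stochastic model of the drift is assumed.

For a bounded function $\gamma\ge0$ on $[0,T]$, define
\begin{equation}\label{Lm}
L_\gamma=\int_0^T\gamma(t)\,\psi(t)\psi(t)^\top dt,\qquad
m_\gamma(s,t)=\ip{\psi(s)}{(I+L_\gamma)^{-1}\psi(t)} .
\end{equation}
The kernel $m_\gamma$ depends on $\psi$ only through $c$. It is the posterior covariance of a scalar Gaussian process with covariance $c$, observed in white noise at signal-to-noise ratio $\gamma(t)$. We write $m_\theta$ when $\gamma\equiv\theta$. Finally, let
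\[
\xi(r)=\theta r-\log(1+\theta r),\qquad \xi'(r)=\frac{\theta^2r}{1+\theta r}.
\]

\section{A Theory of Optimal Tracking for PCA}\label{sec:theory}

\subsection{The Overlap Equation and the Information Bound}

Suppose the component at time $t$ is known with overlap $r(t)$. This allows us to estimate the factors $z_i$, after which the samples act on each coordinate of the trajectory like a Gaussian channel of strength $\xi'(r(t))$. Consistency suggests the \emph{overlap equation}
\begin{equation}\label{fixed}
r(t)=1-m_\gamma(t,t),\qquad \gamma(t)=\xi'(r(t)),\qquad 0\le t\le T .
\end{equation}
Let $\cC$ be the integral operator on $L^2[0,T]$ with kernel $c(s,t)^2$, and let $\Lambda(\psi)$ be its largest eigenvalue.

\begin{proposition}\label{prop:fixed}
Equation \eqref{fixed} has a largest solution $r^*:[0,T]\to[0,1]$, which is continuous. It is everywhere positive if $\theta^2\Lambda(\psi)>1$, and identically zero otherwise.
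\end{proposition}

We set
\[
q(\psi)=r^*(T).
\]
An estimator could guess one fixed trajectory, so an information bound must hide something. It is enough to hide the orientation.

\begin{theorem}\label{thm:converse}
Under Assumption~\ref{assu}, let $O$ be a uniformly random orthogonal matrix and draw the samples from the trajectory $(Ou_i)$. Every estimator $w$, even one that knows $\theta$ and $(u_i)$, satisfies
\[
\limsup_{d\to\infty}\ \EE\ip{w}{Ou_n}^2\le q(\psi).
\]
\end{theorem}

A rotation-equivariant estimator therefore obeys this bound on the trajectory $(u_i)$ itself. Examples are PCA with any window or forgetting factor, and Oja's iteration from a uniform start with any stepsizes.

\subsection{Attainment by a Spectral Method}

Let $K$ be a positive semidefinite kernel on $[0,T]$. Form the $n\times n$ matrix $H$ below, let $y$ be its top unit eigenvector, and define
\begin{equation}\label{algo}
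H_{ij}=\frac1d\,K(t_i,t_j)\ip{x_i}{x_j},\qquad
\bar w=\frac1{\sqrt d}\sum_{j=1}^nK(T,t_j)\,y_jx_j,\qquad
w_K=\frac{\bar w}{\|\bar w\|},
\end{equation}
with $0/0=0$. This is kernel PCA \cite{ssm} applied to the pairs $(t_i,x_i)$. The kernel we use is $m_\theta$.

\begin{theorem}\label{thm:oracle}
Let Assumption~\ref{assu} hold, let $\theta^2\Lambda(\psi)>1$, and take $K=m_\theta$. Then, in probability,
\[
\lambda_1(H)\to1+\frac1\theta\qquad\text{and}\qquad \ip{w_K}{u_n}^2\to q(\psi).
\]
Moreover, there is $\delta>0$ such that $\lambda_2(H)\le1+1/\theta-\delta$ with probability tending to one.
\end{theorem}

For this kernel, $w_K$ is the direction of $W\psi(T)$, where the linear map $W$ solves
\[
\text{maximize }\ \sum_{i=1}^n\ip{x_i}{W\psi(t_i)}^2\qquad\text{subject to }\ \|W\|_F^2+\theta\int_0^T\|W\psi(t)\|^2dt=1 .
\]
This is the empirical form of \eqref{opt}, with the sphere of directions replaced by an ellipsoid of curves. The method re-estimates the whole past in order to estimate the present.

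To remove the dependence on $\psi$ and $\theta$, list all positive definite rational matrices $P_1,P_2,\dots$, of all sizes, in order of description length. The \emph{adaptive estimator} $\hat w$ is defined as follows.
\begin{enumerate}[label=(\roman*)]
\item Set aside the latest $\lceil\sqrt d\rceil$ samples, leaving $n'$ samples.
\item For each $l\le\log d$, compute \eqref{algo} on those $n'$ samples with the step kernel
\[
K(t_i,t_j)=(P_l)_{\lceil ki/n'\rceil,\lceil kj/n'\rceil},
\]
where $k$ is the size of $P_l$.
\item Return the candidate $w$ with the largest sum of $\ip{x_i}{w}^2$ over the samples set aside.
\end{enumerate}
The cost is that of at most $\log d$ eigenvector computations of order at most $n$.

\begin{theorem}\label{thm:adaptive}
For every $\theta>0$ and every sequence of trajectories satisfying Assumption~\ref{assu}, we have $\ip{\hat w}{u_n}^2\to q(\psi)$ in probability.
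\end{theorem}

\section{Worst-Case and Steady-State Analysis}\label{sec:worst}

Call a shape \emph{stationary} if $c(s,t)=c(s-t)$ with $c(t)=\int e^{\mathrm i\omega t}p(\omega)\,d\omega$ for a bounded even probability density $p$.

\subsection{The Speed Limit}

Let $\mathcal U_n(v)$ be the set of trajectories with $\|u_{i+1}-u_i\|\le v/d$ for all $i$. Define the minimax overlap
\[
Q_{n,d}(v)=\sup_w\ \inf_{u\in\mathcal U_n(v)}\ \EE\ip{w}{u_n}^2 .
\]

\begin{theorem}\label{thm:speed}
Let $v>0$, and let $v_*$ be given by \eqref{vstar}.
\begin{enumerate}[label=(\roman*)]
\item For every $T$, $Q_{\lfloor Td\rfloor,d}(v)$ converges to the infimum of $q(\psi)$ over all $v$-Lipschitz shapes on $[0,T]$. The adaptive estimator attains this limit.
\item If $v<v_*$, there are $T_0,q_0>0$ such that $Q_{n,d}(v)\ge q_0$ for all large $d$ and all $n\ge T_0d$. It suffices to run the adaptive estimator on the latest $\lfloor T_0d\rfloor$ samples.
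\item If $v>v_*$, then $\sup_{n\ge1}Q_{n,d}(v)\to0$.
\end{enumerate}
\end{theorem}

By Proposition~\ref{prop:fixed}, an adversary who wants to hide the component must make $\Lambda(\psi)$ small. Rotating in a fixed plane does not work, because the plane is eventually learned. The next lemma identifies the best strategy and explains the constant.

\begin{lemma}\label{lem:extremal}
Let $\kappa=6\pi/(5\sqrt5)$ and $\Omega=\sqrt5\,v$. As $T\to\infty$, uniformly over $v$-Lipschitz shapes on $[0,T]$, we have $\Lambda(\psi)\ge\kappa/v-O(1/T)$. The stationary shape with density
\begin{equation}\label{parabola}
p(\omega)=\frac3{4\Omega}\Bigl(1-\frac{\omega^2}{\Omega^2}\Bigr)_+
\end{equation}
is $v$-Lipschitz and has $\Lambda(\psi)\le\int_\RR c^2=\kappa/v$ for every $T$.
\end{lemma}

\begin{proof}
Let $\chi(t)=\min(1,t,T-t)$, and expand
\[
\chi(t)\psi(t)=\sum_{j\ge1}b_j\sqrt{2/T}\,\sin(\omega_jt),\qquad \omega_j=\pi j/T .
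\]
Put $a_j=\|b_j\|^2$. Since $\psi'\perp\psi$ almost everywhere, Parseval's identity gives $\sum a_j\ge T-2$ and $\sum a_j\omega_j^2\le v^2T+2$. It also gives
\[
T\Lambda(\psi)\ge\ip{\chi^2}{\cC\chi^2}=\sum_{j,k}\ip{b_j}{b_k}^2\ge\sum_ja_j^2 .
\]
By the Cauchy--Schwarz inequality,
\[
4v^2T-O(1)\le\sum_ja_j(\Omega^2-\omega_j^2)_+\le\Bigl(\sum_ja_j^2\Bigr)^{1/2}\Bigl(\frac T\pi\int_0^\Omega(\Omega^2-\omega^2)^2d\omega\Bigr)^{1/2}.
\]
The integral equals $8\Omega^5/15$, and the first claim follows.

For \eqref{parabola} we have $\int\omega^2p=v^2$, so $2-2c(t)\le v^2t^2$. Young's inequality and Plancherel's theorem give $\Lambda(\psi)\le\int c^2=2\pi\int p^2=\kappa/v$.
\end{proof}

\subsection{Stationary Drift}

For a stationary shape, let $q_T$ be the optimal overlap on the window $[0,T]$. Its limit has a closed form, analogous to the formula of Yovits and Jackson \cite{yj} for the error of the causal Wiener filter.

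\begin{theorem}\label{thm:stationary}
As $T\to\infty$, $q_T$ increases to the number $q_\infty\ge0$ determined by
\begin{equation}\label{closed}
\xi(q_\infty)=\max_{0\le\gamma<\theta}\Bigl\{\Bigl(1+\frac1\theta\Bigr)\gamma+\log\Bigl(1-\frac\gamma\theta\Bigr)-\frac1{2\pi}\int_\RR\log\bigl(1+2\pi\gamma p(\omega)\bigr)d\omega\Bigr\}.
\end{equation}
It is positive if and only if $\theta^2\int_\RR c^2>1$.
\end{theorem}

For example, random-walk drift on the sphere has $c(t)=e^{-a|t|}$. The subtracted term in \eqref{closed} is then $\sqrt{a^2+2a\gamma}-a$, and tracking is possible exactly when $a<\theta^2$.

\subsection{Comparison with Oja's Iteration}

A mean-flow approximation of the kind used in \cite{lwlz} shows that \eqref{oja} does not reach these limits.

\begin{proposition}\label{prop:oja}
Let Assumption~\ref{assu} hold for each $T$ with a stationary shape such that $\theta^2\int_\RR c^2<2$. Run \eqref{oja} with $\beta=b/d$ for any fixed $b>0$, from any deterministic unit vector, including $u_1$. Then
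\[
\lim_{T\to\infty}\ \limsup_{d\to\infty}\ \EE\ip{w_n}{u_n}^2=0 .
\]
\end{proposition}

By Lemma~\ref{lem:extremal}, the hypothesis holds for the shape \eqref{parabola} whenever $v>v_*/2$.

\section{Concluding Remarks}\label{sec:remarks}

\noindent\textbf{Initialization and Cost.}
The optimal tracker solves an eigenvalue problem, so it needs no warm start. It does store a window of order $d$ samples, whereas Oja's iteration stores one vector. Our results are asymptotic, and we give no rate in Theorem~\ref{thm:adaptive}. The search over all rational kernels shows that adaptation costs nothing in the limit, but in practice one would search a small family of kernels $m_\theta$.

\medskip\noindent\textbf{Subspace Learning.}
We treat one spike of constant strength in isotropic Gaussian noise. With several spikes, \eqref{fixed} should become matrix valued, and Lemma~\ref{lem:gap} would have to allow several outlying eigenvalues. We have not proved this extension.

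{\small
\begin{thebibliography}{99}
\bibitem{bbp} J.~Baik, G.~Ben Arous and S.~P\'ech\'e (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. \emph{Ann. Probab.} 33.
\bibitem{bcl} L.~Balzano, Y.~Chi and Y.~M. Lu (2018). Streaming PCA and subspace tracking: the missing data case. \emph{Proc. IEEE} 106.
\bibitem{bcsv} A.~S. Bandeira, G.~Cipolloni, D.~Schr\"oder and R.~van Handel (2024). Matrix concentration inequalities and free probability II. arXiv:2406.11453.
\bibitem{bienstock} D.~Bienstock, M.~Jeong, A.~Shukla and S.-Y. Yun (2022). Robust streaming PCA. \emph{NeurIPS}. arXiv:1902.03223.
\bibitem{dey} A.~Dey (2026). The phase transition in online PCA depends on $n/d\log(d)$, not $n/d$. arXiv:2607.23914.
\bibitem{duncan} T.~E. Duncan (1970). On the calculation of mutual information. \emph{SIAM J. Appl. Math.} 19.
\bibitem{eam} A.~El Alaoui and A.~Montanari (2022). An information-theoretic view of stochastic localization. \emph{IEEE Trans. Inform. Theory} 68.
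\bibitem{epan} V.~A. Epanechnikov (1969). Non-parametric estimation of a multivariate probability density. \emph{Theory Probab. Appl.} 14.
\bibitem{ghasemian} A.~Ghasemian, P.~Zhang, A.~Clauset, C.~Moore and L.~Peel (2016). Detectability thresholds and optimal algorithms for community structure in dynamic networks. \emph{Phys. Rev. X} 6.
\bibitem{gordon} Y.~Gordon (1985). Some inequalities for Gaussian processes and applications. \emph{Israel J. Math.} 50.
\bibitem{gs} U.~Grenander and G.~Szeg\H{o} (1958). \emph{Toeplitz Forms and Their Applications}. University of California Press.
\bibitem{gsv} D.~Guo, S.~Shamai and S.~Verd\'u (2005). Mutual information and minimum mean-square error in Gaussian channels. \emph{IEEE Trans. Inform. Theory} 51.
\bibitem{hl} J.~L. Hodges and E.~L. Lehmann (1956). The efficiency of some nonparametric competitors of the $t$-test. \emph{Ann. Math. Statist.} 27.
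\bibitem{lm} M.~Lelarge and L.~Miolane (2019). Fundamental limits of symmetric low-rank matrix estimation. \emph{Probab. Theory Related Fields} 173.
\bibitem{lwlz} C.~J. Li, M.~Wang, H.~Liu and T.~Zhang (2017). Diffusion approximations for online principal component estimation and global convergence. \emph{NIPS}. arXiv:1808.09645.
\bibitem{ori} X.~Luo, J.~Zhou, M.~Wang, Z.~Shen, N.~Atallah Lanman, P.~Drineas, B.~Ribeiro and B.~Bullins (2026). Ori: drift-aware streaming $k$-PCA for very low-rank LLM training. arXiv:2610.22794.
\bibitem{mkk} P.~Mergny, J.~Ko and F.~Krzakala (2024). Spectral phase transition and optimal PCA in block-structured spiked models. \emph{ICML}.
\bibitem{miolane} L.~Miolane (2017). Fundamental limits of low-rank matrix estimation: the non-symmetric case. arXiv:1702.00473.
\bibitem{oja} E.~Oja (1982). Simplified neuron model as a principal component analyzer. \emph{J. Math. Biol.} 15.
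\bibitem{pkk} A.~Pak, J.~Ko and F.~Krzakala (2023). Optimal algorithms for the inhomogeneous spiked Wigner model. arXiv:2302.06665.
\bibitem{paul} D.~Paul (2007). Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. \emph{Statist. Sinica} 17.
\bibitem{pinsker} M.~S. Pinsker (1980). Optimal filtering of square-integrable signals in Gaussian noise. \emph{Probl. Inf. Transm.} 16.
\bibitem{reeves} G.~Reeves (2020). Information-theoretic limits for the matrix tensor product. \emph{IEEE J. Sel. Areas Inf. Theory} 1.
\bibitem{ssm} B.~Sch\"olkopf, A.~Smola and K.-R. M\"uller (1998). Nonlinear component analysis as a kernel eigenvalue problem. \emph{Neural Comput.} 10.
\bibitem{vulei} V.~Q. Vu and J.~Lei (2013). Minimax sparse principal subspace estimation in high dimensions. \emph{Ann. Statist.} 41.
\bibitem{wel} C.~Wang, Y.~C. Eldar and Y.~M. Lu (2018). Subspace estimation from incomplete observations: a high-dimensional analysis. \emph{IEEE J. Sel. Top. Signal Process.} 12.
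\bibitem{past} B.~Yang (1995). Projection approximation subspace tracking. \emph{IEEE Trans. Signal Process.} 43.
\bibitem{yls} X.~Yang, B.~Lin and S.~Sen (2024). Fundamental limits of community detection from multi-view data: multi-layer, dynamic and partially labeled block models. Preprint.
\bibitem{yj} M.~C. Yovits and J.~L. Jackson (1955). Linear filter optimization with game theory considerations. \emph{IRE National Convention Record}.
\end{thebibliography}}

\appendix

\section{Proofs of the Results}\label{app:proofs}

Constants $C$ may depend on $\theta$, $T$ and $\psi$, and may change from line to line. ``W.h.p.'' means with probability tending to one, and $o_P(1)$ denotes a term tending to zero in probability. We write $\psi_i=\psi(t_i)$, $Z=\diag(z_1,\dots,z_n)$ and $\lambda_*=1+1/\theta$. The matrices $X$ and $G$ have rows $x_i^\top$ and $g_i^\top$.

\subsection{Analysis of the Overlap Equation}

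For $\tau\ge0$ and measurable $r:[0,T]\to[0,1]$, define
\[
(\cT_\tau r)(t)=1-\ip{\psi(t)}{\bigl((1+\tau)I+L_{\xi'(r)}\bigr)^{-1}\psi(t)} .
\]
Equation \eqref{fixed} reads $r=\cT_0r$.

\begin{lemma}\label{lem:fixed}
Let $\psi$ be a continuous curve in the closed unit ball. Then $\cT_\tau$ has a largest fixed point $r_\tau$, and $r_\tau\ge r$ whenever $r\le\cT_\tau r$. For $\tau>0$ the fixed point is unique. As $\tau\downarrow0$, $r_\tau$ decreases to $r_0$ uniformly.
\end{lemma}

\begin{proof}
The map $A\mapsto-A^{-1}$ is monotone and concave on positive definite operators, and $\xi'$ is increasing and concave. Hence $\cT_\tau r$ is nondecreasing in $(r,\tau)$ and concave in $r$. It takes values in $[0,1]$, and
\begin{equation}\label{equi}
|\cT_\tau r(s)-\cT_\tau r(t)|\le2\|\psi(s)-\psi(t)\|,\qquad
\|\cT_\tau r-\cT_{\tau'}r'\|_\infty\le|\tau-\tau'|+\theta^2\|r-r'\|_{L^1}.
\end{equation}
The iterates started from the constant $1$ therefore decrease uniformly to a fixed point $r_\tau$. Each iterate dominates every $r$ with $r\le\cT_\tau r$.

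Let $\tau>0$ and let $r$ be a fixed point. Since $\cT_\tau0\ge\tau/(1+\tau)$, the number $a=\min_t r(t)/r_\tau(t)$ is well defined. If $a<1$, then everywhere
\[
r\ge\cT_\tau(ar_\tau)\ge ar_\tau+(1-a)\cT_\tau0>ar_\tau ,
\]
a contradiction. Finally, by \eqref{equi}, the decreasing limit of $r_\tau$ is uniform and is a fixed point of $\cT_0$. It dominates $r_0$, so it equals $r_0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fixed}]
Take $r^*=r_0$. From $L-L^2\preceq I-(I+L)^{-1}\preceq L$ we get
\begin{equation}\label{linear}
\theta^2\cC r-C\|r\|_\infty^2\le\cT_0r\le\cC(\xi'(r)),
\end{equation}
where $C$ depends only on $\theta$ and $T$. If $r^*\ne0$, then in $L^2$ we have $\|r^*\|\le\Lambda\|\xi'(r^*)\|<\theta^2\Lambda\|r^*\|$, so $\theta^2\Lambda>1$.

Conversely, suppose $\theta^2\Lambda>1$. The kernel of $\cC$ is continuous and nonnegative, so $\cC$ has a continuous top eigenfunction $f\ge0$. The kernel is positive near the diagonal, so the zero set of $f$ is both open and closed. Thus $f>0$. By \eqref{linear}, $\eps f\le\cT_0(\eps f)$ for small $\eps>0$, and so $r^*\ge\eps f$.
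\end{proof}

The same $\eps f$ works for all kernels that are uniformly close to $c$. Hence
\begin{equation}\label{local}
\text{$q$ is bounded away from zero near every kernel with $\theta^2\Lambda>1$.}
\end{equation}

\subsection{Gaussian Trajectories}

Let $\zeta_1,\dots,\zeta_d$ be independent standard Gaussian vectors in the span of $\psi(0),\psi_1,\dots,\psi_n$. Define
\[
\tilde u_i=d^{-1/2}\bigl(\ip{\psi_i}{\zeta_k}\bigr)_{k\le d}\in\RR^d,
\]
and let $U$ be the matrix with rows $\tilde u_i^\top$.

\begin{lemma}\label{lem:coupling}
Under Assumption~\ref{assu}, $(\tilde u_i)$ can be coupled with a uniformly random orthogonal matrix $O$ so that $\max_i\|Ou_i-\tilde u_i\|=o_P(1)$ and $\max_i\EE\|Ou_i-\tilde u_i\|^2\to0$.
\end{lemma}

\begin{proof}
Bernstein's inequality gives $\max_{i,j}|\ip{\tilde u_i}{\tilde u_j}-c(t_i,t_j)|=o_P(1)$. Given $\eps>0$, select a bounded number of indices such that every $\psi_i$ is within $\eps$ of a selected one. Let the columns of $A$ and $B$ be the selected $u_i$ and $\tilde u_i$. By polar decomposition there is an orthogonal $O$ with
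\[
\|OA-B\|=\|(A^\top A)^{1/2}-(B^\top B)^{1/2}\|=o_P(1).
\]
Then $\max_i\|Ou_i-\tilde u_i\|\le2\eps+o_P(1)$. Thus a measurable minimizer of this maximum makes it $o_P(1)$.

Now apply one independent uniform orthogonal matrix to both $O$ and $(\tilde u_i)$. This makes $O$ uniform and preserves the law of $(\tilde u_i)$. Bounded fourth moments give the last claim.
\end{proof}

In the rest of this subsection, $X=\sqrt\theta ZU+G$. We add a small amount of side information. Fix $\tau_0>0$, draw $\tau$ uniformly from $[\tau_0,\tau_0+d^{-1/2}]$, and let $S_k=\sqrt\tau\,\zeta_k+\zeta_k'$, where the $\zeta'_k$ are independent copies of the $\zeta_k$. Put
\[
\cG=\sigma(X,S,\tau),\qquad \hat u_i=\EE[\tilde u_i\mid\cG],\qquad \hat z_i=\EE[z_i\mid\cG].
\]

\begin{proposition}\label{prop:gauss}
In probability, both $\|\hat u_n\|^2$ and $\ip{\hat u_n}{\tilde u_n}$ tend to $r_{\tau_0}(T)$, and
\[
\frac\theta d\|\hat z\|^2\to\int_0^T\xi'(r_{\tau_0}(t))\,dt .
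\]
The same holds if the data are generated with strengths $\theta_d\to\theta$.
\end{proposition}

The proof removes two rows or two columns of $X$ and restores them by the following lemma.

\begin{lemma}\label{lem:cavity}
For each $d$, let $\cR$ be a $\sigma$-field, $B$ a random vector, and $A$ a random element independent of $(\cR,B)$. Let $M=M(A)$ be a matrix with $M^\top M$ diagonal. Assume that $\|B\|$ and the entries of $M^\top M$ have bounded fourth moments, and that $\EE\|\Cov(B\mid\cR)\|_F^2\to0$. With an independent standard Gaussian vector $N$, put
\[
\bar B=\EE[B\mid\cR],\qquad Y=MB+N,\qquad Y^0=M\bar B+N .
\]
Then:
\begin{enumerate}[label=(\roman*)]
\item the total variation distance between the laws of $(\cR,A,Y)$ and $(\cR,A,Y^0)$ tends to zero;
\item $\EE\|\EE[B\mid\cR,A,Y]-\bar B\|^2\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Delta=B-\bar B$, and let $\Delta'$ be an independent copy given $(\cR,A)$. Both $\ip{\Delta}{\Delta'}$ and $\ip{M\Delta}{M\Delta'}$ have second moment at most $C\,\EE\|\Cov(B\mid\cR)\|_F^2$, which tends to zero.

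Write $\EE_0$ for expectation in the model $Y^0$, and $\EE_\Delta$ for integration over $\Delta$ given $\cR$. The likelihood ratio of the first model with respect to the second is $\EE_\Delta e(\Delta)$, where
\[
e(\Delta)=\exp\bigl(\ip{M\Delta}{N}-\|M\Delta\|^2/2\bigr).
\]
Let $J$ be the indicator of $\{\|\Delta\|\le a,\ \|M\Delta\|\le a\}$, and define $J'$ likewise from $\Delta'$. Then $\EE(1-J)\le C/a^2$. For fixed $a$, bounded convergence gives
\begin{align*}
\EE_0\bigl(\EE_\Delta Je(\Delta)\bigr)^2&=\EE\,JJ'e^{\ip{M\Delta}{M\Delta'}}\le1+o(1),\\
\EE_0\bigl\|\EE_\Delta J\Delta e(\Delta)\bigr\|^2&=\EE\,JJ'\ip{\Delta}{\Delta'}e^{\ip{M\Delta}{M\Delta'}}=o(1).
\end{align*}
The truncated ratio has mean $\EE J$, and the discarded part has mean $\EE(1-J)$. So the first line yields $\EE_0|\EE_\Delta e(\Delta)-1|\le C/a+o(1)$. The second line yields
\[
\EE\|\EE[\Delta\mid\cR,A,Y]\|=\EE_0\|\EE_\Delta\Delta e(\Delta)\|\le C/a+o(1).
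\]
Let $a\to\infty$. The fourth-moment bound upgrades the last convergence to $L^2$.
\end{proof}

We use part (i) as follows. If two joint laws are within $\eps$ in total variation, their conditional laws given any fixed observation map are within $2\eps$ on average. So the two models remain close after we adjoin four independent posterior draws of $A$. A product of up to four posterior means is the conditional expectation of a product over such draws. When the coordinates involved are standard Gaussian, these products are uniformly integrable. Their expectations, with bounded $\cR$-measurable coefficients, thus agree in the two models up to $o(1)$.

\begin{proof}[Proof of Proposition~\ref{prop:gauss}]
The limits below hold along any sequence of indices, hence uniformly in the indices.

\emph{Step 1: posterior covariances are small.} Condition on $(S,\tau)$ and on any fixed set of entries of $X$. Let $V_\tau$ be the conditional covariance of $\zeta=(\zeta_1,\dots,\zeta_d)$. A Gaussian channel satisfies $\frac d{d\tau}\EE V_\tau=-\EE V_\tau^2$; see \cite{eam}. We have $\sqrt d\,\tilde u_i=P\zeta$ for a matrix $P$ with $PP^\top=I_d$. Hence
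\[
-\frac d{d\tau}\EE\tr(PV_\tau P^\top)\ge\EE\|PV_\tau P^\top\|_F^2=d^2\,\EE\|\Cov(\tilde u_i\mid\cdot)\|_F^2 .
\]
The expected trace lies in $[0,d]$. Averaging over $\tau$ gives
\begin{equation}\label{pin}
\EE\|\Cov(\tilde u_i\mid\cdot)\|_F^2\le d^{-1/2}.
\end{equation}

\emph{Step 2: two rows.} Fix $i\ne j$, and let $\cR$ be generated by $(S,\tau)$ and the other rows of $X$. By \eqref{pin}, Lemma~\ref{lem:cavity} applies with $B=(\tilde u_i,\tilde u_j)$, $A=(z_i,z_j)$ and $Y=(x_i,x_j)$.

In the model $Y^0$, given $\cR$, the two rows are independent linear Gaussian models. There, the posterior mean of $\sqrt\theta z_i$ has conditional second moment $\xi'(\|\EE[\tilde u_i\mid\cR]\|^2)$. By part (ii) we may replace $\EE[\tilde u_i\mid\cR]$ with $\hat u_i$. With $e_i=\theta\hat z_i^2-\xi'(\|\hat u_i\|^2)$, we conclude that
\begin{equation}\label{rows}
\EE\,e_ie_j\to0,\qquad \EE\Cov(z_i,z_j\mid\cG)^2\to0 .
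\end{equation}

\emph{Step 3: two columns.} Fix $k\ne l$. Let $\cR$ be generated by $\tau$, the other columns of $X$, and the corresponding vectors of $S$. Steps 1 and 2 apply to this system of $d-2$ columns, and give $\EE\|\Cov(z/\sqrt d\mid\cR)\|_F^2\to0$. Apply Lemma~\ref{lem:cavity} with $B=z/\sqrt d$, $A=(\zeta_k,\zeta_l,\zeta_k',\zeta_l')$, and $Y$ equal to the two removed columns.

In the model $Y^0$, given $\cR$, the two columns are independent linear Gaussian models. The posterior precision of $\zeta_k$ is
\[
(1+\tau)I+\frac\theta d\sum_j\EE[z_j\mid\cR]^2\,\psi_j\psi_j^\top .
\]
Define
\[
\hat L=\frac\theta d\sum_j\hat z_j^2\psi_j\psi_j^\top,\qquad
\hat r(t)=1-\ip{\psi(t)}{((1+\tau)I+\hat L)^{-1}\psi(t)} .
\]
In the model $Y^0$, the posterior mean of $\ip{\psi_i}{\zeta_k}$ has conditional second moment given by the formula for $\hat r(t_i)$, with $\EE[z\mid\cR]$ in place of $\hat z$. By part (ii), this substitution changes $\hat r$ by $o_P(1)$. Therefore
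\[
\EE\bigl[(d\hat u_{ik}^2-\hat r(t_i))(d\hat u_{il}^2-\hat r(t_i))\bigr]\to0 .
\]
Averaging over $k$ and $l$ gives
\begin{equation}\label{cols}
\EE\bigl(\|\hat u_i\|^2-\hat r(t_i)\bigr)^2\to0 .
\end{equation}

\emph{Step 4: the fixed point.} By \eqref{rows}, $d^{-1}\sum_je_j$ and $\|d^{-1}\sum_je_j\psi_j\psi_j^\top\|_F$ tend to zero in $L^2$. The functions $\hat r$ have the modulus of continuity in \eqref{equi}, so they lie in a fixed compact subset of $C[0,T]$. With \eqref{cols} and a Riemann sum, we get $\|\hat L-L_{\xi'(\hat r)}\|=o_P(1)$. Hence $\|\hat r-\cT_{\tau_0}\hat r\|_\infty=o_P(1)$.

Compactness and uniqueness of the fixed point now give $\hat r\to r_{\tau_0}$ uniformly in probability. This proves the limits of $\|\hat u_n\|^2$ and $\|\hat z\|^2$. Finally, $\EE\ip{\hat u_n}{\tilde u_n-\hat u_n}^2\to0$ by \eqref{pin}. No step is affected if $\theta$ is replaced by $\theta_d\to\theta$.
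\end{proof}

\subsection{Proof of Theorem~\ref{thm:converse}}

We show that the difference between the given trajectory and a Gaussian one carries too little information to matter. Use the coupling of Lemma~\ref{lem:coupling}, and let $\Delta$ have rows $(Ou_i-\tilde u_i)^\top$. Put $\eps=(\EE\|\Delta\|_F^2/d)^{1/2}$, which tends to zero. The data have the law of $X^{(1)}+X^{(2)}$, where
\[
X^{(1)}=\sqrt\theta ZU+\sqrt{1-\eps}\,G^{(1)},\qquad X^{(2)}=\sqrt\theta Z\Delta+\sqrt\eps\,G^{(2)}
\]
and $G^{(1)},G^{(2)}$ are independent standard Gaussian matrices. Give the estimator both parts. We may fix its random seed and assume $\|w\|=1$. After rescaling, $X^{(1)}$ is the Gaussian model with strength $\theta/(1-\eps)$.

Let $Y=\sqrt{\tau_0d}\,\tilde u_n+N$ with an independent $N\sim N(0,I_d)$. The capacity bound for a Gaussian channel gives
\[
I(X^{(2)};Y\mid X^{(1)})\le I(X^{(2)};Z\Delta)\le\frac{\theta}{2\eps}\EE\|\Delta\|_F^2=o(d).
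\]
By the chain rule,
\begin{equation}\label{chain}
I(\tilde u_n;Y\mid X^{(1)})\le I(\tilde u_n;Y\mid X^{(1)},X^{(2)})+o(d).
\end{equation}

In a Gaussian channel, the derivative of mutual information in the signal-to-noise ratio is half the minimum mean squared error \cite{gsv}. That error is nonincreasing, and $Y$ can be simulated from $(S,\tau)$. Proposition~\ref{prop:gauss} therefore gives
\[
I(\tilde u_n;Y\mid X^{(1)})\ge\frac{\tau_0d}2\,\EE\|\tilde u_n-\hat u_n\|^2=\frac{\tau_0d}2\bigl(1-r_{\tau_0}(T)-o(1)\bigr).
\]
For the right side of \eqref{chain}, split $Y$ along $w$ and $w^\perp$. Bounding the entropy of each part by that of a Gaussian with the same second moment gives
\[
I(\tilde u_n;Y\mid X^{(1)},X^{(2)})\le\frac12\log(1+\tau_0d)+\frac{\tau_0d}2\bigl(1-\EE\ip{w}{\tilde u_n}^2\bigr).
\]
Thus $\EE\ip{w}{\tilde u_n}^2\le r_{\tau_0}(T)+o(1)$. Replace $\tilde u_n$ by $Ou_n$ using Lemma~\ref{lem:coupling}, and let $\tau_0\downarrow0$. \qed

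\subsection{Proof of Theorem~\ref{thm:oracle}}

We first record a stability property of \eqref{algo}. Write $K(t_i,t_j)=\ip{\phi_i}{\phi_j}$ with feature vectors $\phi_i$. For $K=m_\theta$ we take $\phi_i=(I+L_\theta)^{-1/2}\psi_i$.

\begin{lemma}\label{lem:stable}
Suppose $\|\phi_i\|,\|u_i\|\le2$ and $\|z\|+\|G\|\le C\sqrt d$. If every $\phi_i$ and every $u_i$ is moved by at most $\eps\le1$, then $H$ and the linear map $y\mapsto\bar w$ change by at most $C\eps$ in operator norm.
\end{lemma}

\begin{proof}
We have $H=\Phi^\top\Phi$, where $\Phi y=d^{-1/2}\sum_iy_i\phi_i\otimes x_i$. Expanding the $\phi_i$ in an orthonormal basis shows that $\|\Phi\|\le d^{-1/2}\|X\|\max_i\|\phi_i\|$. The map $\Phi$ is bilinear in $(\phi,X)$, and $X$ changes by at most $\eps\sqrt\theta\|z\|$ in Frobenius norm. This proves the claim for $H$. The second map is $d^{-1/2}X^\top\diag(\ip{\phi_n}{\phi_j})_j$, to which the same bounds apply.
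\end{proof}

The bound on $z$ and $G$ holds w.h.p. The main step is to show that $H$ has at most one eigenvalue near or above $\lambda_*$.

\begin{lemma}\label{lem:gap}
Under the hypotheses of Theorem~\ref{thm:oracle}, there is $\delta>0$ such that $\lambda_2(H)\le\lambda_*-\delta$ w.h.p.
\end{lemma}

\begin{proof}
Let $\gamma^*=\xi'(r^*)$, which is bounded away from $0$ and from $\theta$. For bounded functions $\alpha$, define
\[
\cQ_\gamma(\alpha)=\int\frac{\alpha(t)^2}{\theta-\gamma(t)}\,dt-\theta\iint\alpha(s)\alpha(t)\,m_\gamma(s,t)\,c(s,t)\,ds\,dt .
\]

\emph{Step 1: $\cQ_{\gamma^*}$ is coercive on a hyperplane.} Let $A$ be the positive trace-class operator with kernel $\sqrt{\gamma^*(s)}\,c(s,t)\sqrt{\gamma^*(t)}$, and let $B=A(I+A)^{-1}$. Then $B$ has kernel $\sqrt{\gamma^*(s)}\,m_{\gamma^*}(s,t)\sqrt{\gamma^*(t)}$. So the kernel of $AB=A-B$ equals $\gamma^*r^*$ on the diagonal. Also, \eqref{fixed} gives $1/(\theta-\gamma^*)=\theta r^*/\gamma^*$.

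Put $f=\alpha/\gamma^*$, viewed as a multiplication operator. Let $f_{jk}$ be its entries in an orthonormal eigenbasis of $A$ with eigenvalues $a_j$. Then
\begin{align*}
\frac1\theta\cQ_{\gamma^*}(\alpha)&=\tr(f^2AB)-\tr(fAfB)=\frac12\sum_{j,k}f_{jk}^2\,\frac{(a_j-a_k)^2}{(1+a_j)(1+a_k)}\\
&\ge\frac{\|fA-Af\|_F^2}{2(1+\|A\|)^2}
=\frac1{2(1+\|A\|)^2}\iint(f(s)-f(t))^2\gamma^*(s)\gamma^*(t)\,c(s,t)^2\,ds\,dt .
\end{align*}
The weight in the last integral is bounded below near the diagonal. Chaining through finitely many short adjacent intervals shows that the integral is at least a constant times $\iint(f(s)-f(t))^2$. Thus, for some $\delta_0>0$,
\begin{equation}\label{hyper}
\cQ_{\gamma^*}(\alpha)\ge\delta_0\int\alpha^2\qquad\text{whenever}\qquad\int\alpha/\gamma^*=0 .
\end{equation}

\emph{Step 2: slack and discretization.} The form $\cQ_\gamma$ is continuous in operator norm under uniform perturbations of $\gamma$ and $\psi$. Take $\gamma=(1-\eps)\gamma^*$, with $\eps>0$ so small that \eqref{hyper} holds for $\cQ_\gamma$ with constant $\delta_0/2$. Concavity gives $1-m_\gamma(t,t)\ge(1-\eps)r^*(t)$. On the other hand,
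\[
\frac1{\theta-\gamma}-\frac1\theta=\frac{\gamma}{\theta(\theta-\gamma)}<\frac{(1-\eps)\gamma^*}{\theta(\theta-\gamma^*)}=(1-\eps)r^* .
\]
Hence $m_\gamma(t,t)+1/(\theta-\gamma(t))\le\lambda_*-4\delta$ on $[0,T]$ for some $\delta>0$.

Cut $[0,T]$ into $k$ blocks of length $h=T/k$. Replace $\psi$, $\gamma$ and the trajectory by their last values in each block, now denoted $\psi_a$, $\gamma_a$ and $u_a$ for $a\le k$. Recompute $m_\theta$, $m_\gamma$, $\cQ_\gamma$ and $H$ from these step functions. For a large fixed $k$, the matrix $H$ changes by at most $\delta$ w.h.p., by Lemma~\ref{lem:stable}. Moreover, $\cQ_\gamma\ge0$ on the hyperplane in \eqref{hyper}, and
\begin{equation}\label{slack}
m_\gamma(a,a)+\frac1{\theta-\gamma_a}\le\lambda_*-3\delta .
\end{equation}

\emph{Step 3: Gaussian comparison.} Split $y$, $z$ and $G$ into blocks $y_a$, $z_a$ and $G_a$. Let $\alpha$ be the step function with values $\alpha_a=\ip{y_a}{z_a}/(h\sqrt d)$. Condition on $z$. The constraint $\int\alpha/\gamma^*=0$ is one linear condition on $y$. By the Courant--Fischer theorem, it suffices to bound $y^\top Hy$ over unit vectors that satisfy it.

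Let $W$ range over linear maps from the span of the $\psi_a$ to $\RR^d$, and put $w_a=W\psi_a$. Completing the square gives
\begin{equation}\label{dual}
y^\top Hy=\max_W\Bigl\{\frac2{\sqrt d}\sum_ay_a^\top G_aw_a+2\sqrt\theta\,h\sum_a\alpha_a\ip{u_a}{w_a}-\|W\|_F^2-\theta h\sum_a\|w_a\|^2\Bigr\}.
\end{equation}
W.h.p. the maximizer has $\|W\|_F\le\|X\|/\sqrt d\le C$ for all unit $y$, so we restrict $W$ to that ball.

With independent standard Gaussian scalars $\nu_a$ and vectors $p_a,p'_a$, consider the two processes
\[
\sum_a\bigl(y_a^\top G_aw_a+\nu_a\|y_a\|\|w_a\|\bigr)\qquad\text{and}\qquad
\sum_a\bigl(\|y_a\|\ip{p_a}{w_a}+\|w_a\|\ip{p'_a}{y_a}\bigr).
\]
Their variances are equal. At two points $(y,W)$ and $(y',W')$, the covariance of the first exceeds that of the second by
\[
\sum_a\bigl(\|y_a\|\|y'_a\|-\ip{y_a}{y'_a}\bigr)\bigl(\|w_a\|\|w'_a\|-\ip{w_a}{w'_a}\bigr)\ge0 .
\]
Slepian's inequality (see \cite{gordon}) then says that, after adding any continuous deterministic function, the maximum of the first process is stochastically dominated by that of the second. The terms with $\nu_a$ contribute $o_P(1)$ to \eqref{dual}. So we may replace $\sum_ay_a^\top G_aw_a$ by the second process.

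The vectors $p'_a$ and $z_a$ are asymptotically orthogonal, with squared norms $hd(1+o_P(1))$. Hence, uniformly in $y$ and $W$,
\[
\frac2{\sqrt d}\|w_a\|\ip{p'_a}{y_a}-h(\theta-\gamma_a)\|w_a\|^2\le\frac{\ip{p'_a}{y_a}^2}{hd(\theta-\gamma_a)}\le\frac{\|y_a\|^2-h\alpha_a^2}{\theta-\gamma_a}+o_P(1).
\]
Put $b_a=\|y_a\|p_a/\sqrt d+\sqrt\theta\,h\alpha_au_a$. The remaining terms are $2\sum_a\ip{b_a}{w_a}-\tr W(I+L_\gamma)W^\top$. Their maximum over all $W$ is
\[
\sum_{a,a'}m_\gamma(a,a')\ip{b_a}{b_{a'}}=\sum_am_\gamma(a,a)\|y_a\|^2+\theta h^2\sum_{a,a'}\alpha_a\alpha_{a'}m_\gamma(a,a')c(a,a')+o_P(1).
\]
Adding the two bounds gives
\[
\sum_a\|y_a\|^2\Bigl(m_\gamma(a,a)+\frac1{\theta-\gamma_a}\Bigr)-\cQ_\gamma(\alpha)+o_P(1),
\]
which is at most $\lambda_*-3\delta+o_P(1)$ by \eqref{slack}. Undoing the discretization proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
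The estimator is rotation equivariant. By Lemmas~\ref{lem:coupling} and~\ref{lem:stable}, passing to the Gaussian trajectory changes $H$ and the map $y\mapsto\bar w$ by $o_P(1)$. The same is true if we replace $L_\theta$ by its Riemann sum $\frac\theta d\sum_i\psi_i\psi_i^\top$. After both replacements,
\[
H_{ij}=R_{ij}\ip{x_i}{x_j},\qquad R=\Gamma(dI+\theta\Gamma)^{-1},\qquad \Gamma_{ij}=c(t_i,t_j).
\]
Here $|R_{ij}|\le1/d$ and $(I-\theta R)\Gamma/d=R$. We show that $\hat z$ is almost an eigenvector of $H$. The constants below do not depend on $\tau_0\le1$.

Let $\eta=\tau/(1+\tau)$ and $\bar U=\EE[U\mid S,\tau]$. Given $(S,\tau)$, the columns of $U-\bar U$ are independent with law $N(0,(1-\eta)\Gamma/d)$. Given $z$, the gradient in $U$ of the log-likelihood of $X$ is $\sqrt\theta ZG$. Gaussian integration by parts under the posterior gives
\[
\EE\Bigl[U-\bar U-\frac{1-\eta}d\sqrt\theta\,\Gamma ZG\ \Big|\ \cG\Bigr]=0 .
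\]
Multiply by $I-\theta R$ and use $ZX=\sqrt\theta Z^2U+ZG$. This yields
\begin{equation}\label{stein}
\EE[U\mid\cG]-\sqrt\theta\,R\diag(\hat z)X=\EE[\cE\mid\cG],
\end{equation}
where
\[
\cE=(I-\theta R)\bar U-\eta\sqrt\theta\,RZG-\theta R(Z^2-I)U .
\]
The rows of these three terms have $L^4$ norms $O(\sqrt\eta)$, $O(\eta)$ and $O(d^{-1/2})$. The row $\cE_i$ depends on $g_i$ only through the term $-\eta\sqrt\theta R_{ii}z_ig_i$. Consequently
\[
\EE\|\cE_i\|^2+\EE\ip{x_i}{\cE_i}^2\le C\tau_0+o(1).
\]
Next, $\EE[z_i\mid\cG,U]=\sqrt\theta\ip{x_i}{\tilde u_i}/(1+\theta\|\tilde u_i\|^2)$. Hence $\ip{x_i}{\hat u_i}=\sqrt\theta\lambda_*\hat z_i$ up to an error that is $o(1)$ in $L^2$. Taking the inner product of row $i$ of \eqref{stein} with $x_i$ gives
\[
\EE\|H\hat z-\lambda_*\hat z\|^2\le(C\tau_0+o(1))\,d .
\]

By Proposition~\ref{prop:gauss} and $r_{\tau_0}\ge r^*>0$, we have $d/C\le\|\hat z\|^2\le Cd$ w.h.p. Apply Markov's inequality and Lemma~\ref{lem:gap}. For small $\tau_0$, with probability at least $1-C\sqrt{\tau_0}-o(1)$ and for a suitable sign of $y$,
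\[
|\lambda_1(H)-\lambda_*|+\Bigl\|y-\frac{\hat z}{\|\hat z\|}\Bigr\|\le C\tau_0^{1/4},\qquad
\Bigl\|\bar w-\frac{\sqrt d}{\sqrt\theta\,\|\hat z\|}\,\hat u_n\Bigr\|\le C\tau_0^{1/4}.
\]
The second bound uses row $n$ of \eqref{stein}. By Proposition~\ref{prop:gauss}, the direction of $\hat u_n$ has overlap $r_{\tau_0}(T)+o_P(1)$.

Neither $H$ nor $\bar w$ depends on the side information, so we may let $\tau_0\downarrow0$. The spectral gap lets us undo the two initial replacements. This proves the theorem, and also shows that $\|\bar w\|$ is bounded away from zero w.h.p.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:adaptive}}

The first $n'$ vectors of the trajectory still have shape $\psi$, and $\max_{i\ge n'}\|u_i-u_n\|\to0$. Given the candidates, the held-out average of $\ip{x_i}{w}^2$ for a unit candidate $w$ has mean $1+\theta\ip{w}{u_n}^2+o(1)$ and variance $O(d^{-1/2})$. By Chebyshev's inequality and a union bound, the overlap of $\hat w$ is within $o_P(1)$ of that of the best candidate.

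Suppose $q(\psi)>0$, and fix a small $\eps>0$. The feature curve $(I+L_\theta)^{-1/2}\psi(t)$ is uniformly within $\eps$ of a step curve on $k$ equal blocks. After enlarging the Hilbert space and moving the $k$ values by at most $\eps$, their Gram matrix is positive definite and rational. It is therefore among the candidates for all large $d$. By Theorem~\ref{thm:oracle}, Lemma~\ref{lem:stable} and the spectral gap, this candidate has overlap at least $q(\psi)-C\eps$ w.h.p.

Thus $\ip{\hat w}{u_n}^2\ge q(\psi)-o_P(1)$, which also holds trivially when $q(\psi)=0$. Since $\hat w$ is rotation equivariant, Theorem~\ref{thm:converse} bounds its expected overlap by $q(\psi)+o(1)$. Together these give convergence in probability. \qed

\subsection{Proof of Theorem~\ref{thm:speed}}

(i) Every sequence of trajectories in $\mathcal U_{\lfloor Td\rfloor}(v)$ has a subsequence with a $v$-Lipschitz shape. Applying Theorem~\ref{thm:adaptive} along such subsequences gives the lower bound.

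Conversely, let $\psi$ be $v$-Lipschitz. Interpolate it by spherical geodesics between $\lceil\sqrt d\rceil$ equally spaced times. The resulting curve is $v$-Lipschitz and embeds in $\RR^d$. Sampled at the times $i/d$, it is a trajectory in $\mathcal U_{\lfloor Td\rfloor}(v)$ with shape $\psi$. The class is rotation invariant, so Theorem~\ref{thm:converse} gives the upper bound.

(ii) By Lemma~\ref{lem:extremal}, there is $T_0$ such that $\theta^2\Lambda(\psi)>1$ for all $v$-Lipschitz shapes on $[0,T_0]$. Their kernels form a compact set in the uniform norm. By \eqref{local}, the infimum in (i) is positive.

(iii) Fix $T$ and take the shape \eqref{parabola}, for which $\theta^2\int c^2<1$. Let $u_0,\dots,u_{\lfloor Td\rfloor}$ be the trajectory constructed in (i), including time zero. For a longer horizon, precede it by copies of $u_0$. For a shorter horizon, keep only its final part. Rotate everything by a uniform $O$. Given $Ou_0$, any preceding samples are independent of the rest. So for all horizons it suffices to bound the overlap on $[0,T]$ when $Ou_0$ is revealed.

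The proof of Theorem~\ref{thm:converse} covers this case with two changes. First, define $\tilde u_0$ from $\psi(0)$. In Lemma~\ref{lem:coupling}, before the final randomization, compose $O$ with a plane rotation by an angle $o_P(1)$ so that $Ou_0=\tilde u_0/\|\tilde u_0\|$.

Second, reveal $\tilde u_0$ throughout, which means adjoining $\ip{\psi(0)}{\zeta_k}$ to column $k$. In the proof of Proposition~\ref{prop:gauss} this affects only the posterior variance in Step 3. There, $\psi(t)$ is replaced by its projection
\[
\psi^\circ(t)=\psi(t)-c(t)\psi(0).
\]
Lemma~\ref{lem:fixed} applies to $\psi^\circ$. The limiting overlap is therefore at most $r(T)$, where $r$ is the largest fixed point of $\cT_0$ for the curve $\psi^\circ$.

Using $(I+L)^{-1}\succeq I-L$ and $r\le1$, we get
\[
r(t)\le c(t)^2+\theta^2\int_0^T\bigl(c(t-s)-c(t)c(s)\bigr)^2r(s)\,ds\le4|c(t)|+\theta^2\int_0^Tc(t-s)^2r(s)\,ds .
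\]
Iterating gives
\[
r\le4\sum_{j\ge0}(\theta^2c^2)^{*j}*|c|,
\]
where $*$ denotes convolution on $\RR$. The series converges uniformly and does not depend on $T$, and each term vanishes at infinity. Hence $r(T)\to0$ as $T\to\infty$. \qed

\subsection{Proof of Theorem~\ref{thm:stationary}}

Shift the solution on $[0,T]$ to the end of a longer window and extend it by zero. The result satisfies $r\le\cT_0r$, so $q_T$ is nondecreasing. Also, $\Lambda$ increases to $\int_\RR c^2$, by Young's inequality and a constant test function. The positivity criterion follows from Proposition~\ref{prop:fixed}.

Let $\xi^*(\gamma)=-\gamma/\theta-\log(1-\gamma/\theta)$ be the convex conjugate of $\xi$. For $\gamma:[0,T]\to[0,\theta)$, put
\[
D(\gamma)=\int\gamma-\log\det(I+L_\gamma),\qquad F(\gamma)=D(\gamma)-\int\xi^*(\gamma),\qquad \Psi(T)=\sup_\gamma F(\gamma).
\]
The functional $D$ is convex, with gradient $\rho_\gamma(t)=1-m_\gamma(t,t)$. So replacing $\gamma$ by $\xi'(\rho_\gamma)$ increases $F$, strictly unless $\gamma$ solves \eqref{fixed}. These replacements lie in a compact subset of $C[0,T]$ and are at most $\xi'(1)<\theta$. Thus the supremum is attained at a solution, which is at most $\gamma^*=\xi'(r^*)$.

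On the segment from that solution to $\gamma^*$, concavity gives $\xi'(\rho_\gamma)\ge\gamma$. This says that the gradient of $F$ is nonnegative there. Hence $\Psi(T)=F(\gamma^*)$.

Extend the optimizer for $T$ by the constant $\xi'(q_T)$ on $(T,T+h]$, and restrict the optimizer for $T+h$ to $[0,T]$. Convexity of $D$ and \eqref{equi} give, uniformly in $T$,
\[
h\,\xi(q_T)-o(h)\le\Psi(T+h)-\Psi(T)\le h\,\xi(q_{T+h})+o(h).
\]
Therefore $\Psi(T)=\int_0^T\xi(q_t)\,dt$, an analogue of Duncan's identity \cite{duncan}. In particular, $\Psi(T)/T\to\xi(q_\infty)$.

Let $\ell(\lambda)=\frac1{2\pi}\int\log(1+2\pi\lambda p)$. For constant $\gamma$, Szeg\H{o}'s theorem for truncated convolution operators \cite{gs} states that $T^{-1}\log\det(I+L_\gamma)\to\ell(\gamma)$. This proves ``$\ge$'' in \eqref{closed}.

For the reverse inequality, realize $\psi(t)$ as $e^{\mathrm i\omega t}\sqrt{p(\omega)}$ in $L^2(\RR)$. By Plancherel's theorem, $L_{\gamma\wedge\lambda}$ is dominated by multiplication by $2\pi\lambda p$. Hence $m_{\gamma\wedge\lambda}(t,t)\ge\ell'(\lambda)$, and
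\[
\log\det(I+L_\gamma)=\int_0^\theta\!\int_{\{\gamma>\lambda\}}m_{\gamma\wedge\lambda}(t,t)\,dt\,d\lambda\ge\int_0^T\ell(\gamma(t))\,dt .
\]
So $F(\gamma)$ is at most $T$ times the right side of \eqref{closed}. \qed

\subsection{Proof of Proposition~\ref{prop:oja}}

Fix $T$, and let constants depend also on $b$. Let $\tilde w_i=(I+\beta x_ix_i^\top)\tilde w_{i-1}$ be the unnormalized iterates, with $\tilde w_0=w_0$. Then
\[
\|\tilde w_i\|^2=\|\tilde w_{i-1}\|^2\bigl(1+(2\beta+\beta^2\|x_i\|^2)\ip{x_i}{w_{i-1}}^2\bigr).
\]
The conditional mean of $\ip{x_i}{w_{i-1}}^2$ lies in $[1,1+\theta]$. Hence $\EE\|\tilde w_i\|^2\le C$, and the martingale law of large numbers gives $\log\|\tilde w_n\|^2\ge(2b+b^2)T-o_P(1)$.

Let $\mu_i=\EE\tilde w_i=(I+\beta\Sigma_i)\mu_{i-1}$. The difference $\tilde w_n-\mu_n$ is a sum of the martingale increments $\beta(x_ix_i^\top-\Sigma_i)\tilde w_{i-1}$, each multiplied by a deterministic matrix of bounded norm. So its inner product with $u_n$ has variance $O(n\beta^2)=o(1)$.

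Put $\nu_i=(1+\beta)^{1-i}|\ip{u_i}{\mu_{i-1}}|$. Unrolling the recursion for $\mu_i$ gives
\[
\nu_i\le1+\beta\theta\sum_{j<i}|\ip{u_i}{u_j}|\,\nu_j .
\]
Comparing with the limiting Volterra equation, we obtain $|\ip{w_n}{u_n}|\le f(T)+o_P(1)$, where
\[
f(t)=e^{-b^2t/2}+b\theta\int_0^te^{-b^2s/2}|c(s)|\,f(t-s)\,ds .
\]
By the Cauchy--Schwarz inequality, the kernel of this renewal equation has mass at most $\theta(\int_0^\infty c^2)^{1/2}<1$. Hence $f(T)\to0$. \qed

\section{Miscellaneous}

\paragraph{The case without drift.}
If $\psi$ is constant, then $m_\theta\equiv1/(1+\theta T)$ and \eqref{algo} is ordinary PCA. Here $\Lambda=T$, and \eqref{fixed} becomes $r/(1-r)=T\xi'(r)$. Its largest solution is \eqref{static}. Theorem~\ref{thm:oracle} also returns the known limit $(1+\theta)(1+1/(\theta T))$ of the top sample eigenvalue \cite{paul}.

\paragraph{Comparison with earlier results.}
Table~\ref{tab} lists the settings and the precision of the closest earlier results.

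\begin{table}[h]
\centering\small
\begin{tabular}{lll}
\toprule
Reference & Signal & Type of result\\
\midrule
\cite{paul,miolane} & fixed & exact optimal overlap\\
\cite{lwlz,wel,dey} & fixed & dynamics of specific online algorithms\\
\cite{reeves,yls} & finitely many views, known prior & exact Bayesian limits\\
\cite{ori} & bounded drift & regret upper bounds\\
\cite{bienstock} & bounded drift & minimax bounds up to constants and logarithms\\
This paper & any continuous drift, unknown & exact optimal overlap and speed limit\\
\bottomrule
\end{tabular}
\caption{Results on estimating a fixed or varying low-rank signal.}
\label{tab}
\end{table}

\end{document}
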